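# The MIMO Sensing–Communication Tradeoff to Exponential Accuracy Above a Dimension-Free SNR Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the tradeoff between rate and target-response estimation error in multiple-input multiple-output (MIMO) integrated sensing and communication (ISAC), up to an exponentially small error, when the communication link is strong enough. The channel matrix is arbitrary and known at both ends. The coherence time $T$ is at least the number of transmit antennas and at least twice the channel rank. The distortion is the minimum mean-squared error (MMSE) of an i.i.d. Rayleigh target or the Cramér–Rao bound (CRB). Let $\lambda$ be the Lagrange multiplier of the power constraint and $\gamma$ the smallest nonzero channel gain. If $\gamma\ge K\lambda$, where $K$ is an absolute constant, the Lagrangian optimum over all input laws is given by an explicit Gaussian integral to within $(K\lambda/\gamma)^{T/8}$ nats per block. Neither the threshold nor the error depends on the array size. The converse estimates the sensing cost by adding imaginary noise to the channel output, and the matching input is built by running a heat flow backward. For the CRB, we also prove that a deterministic sample covariance is exactly optimal if and only if $\lambda$ is at least the largest channel gain. The range of $\lambda$ between these two regimes remains open.

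## I. Introduction

In integrated sensing and communication (ISAC), one transmitted block both carries data and probes a target. The estimation error is governed by the sample covariance of the block, and sensing benefits when this matrix does not fluctuate. Communication benefits from randomness, including randomness of the sample covariance.

The best compromise solves an optimization over probability laws on $M\times T$ complex matrices, where $M$ is the number of transmit antennas. The conflict is strongest when $T$ is a small multiple of $M$, since the fluctuations of the sample covariance are then as large as its mean. This paper evaluates the optimum in a form that remains accurate in that regime.

### A. Prior Work

Xiong *et al.* [2] identified the deterministic–random tradeoff and described the two corner points of the CRB–rate region. Bakhshizadeh Mohajer, Dytso, Tuninetti, and Barletta [1] derived a rate–distortion converse for general priors. For Nakagami target-response estimation with $T=2M$ and $T=4M$, they compared its covariance relaxation with Gaussian and semi-unitary signaling. Their framework leaves the optimization over input laws unsolved, and they name achievability as a direction for future work. That optimization is our subject.

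Wang, Wang, and Caire [3] derived its optimality conditions. They showed that no continuous density with full support satisfies them away from the communication-optimal point. For one transmit antenna, the range in which a single energy level is optimal is known, and the multi-antenna case was left open; see [4] and the account in [5, Sec. I].

The closest result is due to Khan [5]. For fixed array sizes and $T\to\infty$, he finds the optimal Lagrangian to within $o(1)$ nats per block. His theorem holds at every signal-to-noise ratio (SNR) and for regular convex sensing costs. Ours requires an SNR threshold. Above it, our error is nonasymptotic, exponentially small in $T$, and uniform in the array sizes. In particular, the optimality conditions that smooth densities cannot meet exactly [3] can be met up to an exponentially small loss.

Several ingredients come from elsewhere. The converse uses the duality bound on mutual information [6] and Stefanski's imaginary-noise estimator [7]. Approximate reversal of a heat flow, entry by entry and for vanishing times, is a tool of random matrix theory [8]. Superconvergence in free probability [9] suggests that large matrices can be deconvolved at a fixed noise level. Our series estimates follow Nagumo's approach to the Cauchy–Kovalevskaya theorem [10]. The new step is to reverse the flow of a non-product density for a time that does not shrink with the dimension.

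### B. Contributions and Outline

- In Section II, Theorem 1 gives the capacity formula for $T\ge\max\{M,2n\}$, where $n$ is the channel rank, above the SNR threshold. For well-conditioned channels at high SNR, Corollary 1 covers the whole CRB–rate boundary except a small neighborhood of the sensing-optimal corner.
- In Section III, we prove the deconvolution result and obtain the same formula for bounded analytic sensing costs, again above an SNR threshold.
- In Section IV, we handle the singularity of the CRB and prove Theorem 1.
- In Section V, we give a necessary and sufficient condition for exact optimality of semi-unitary signaling. It holds for the CRB, and for the MMSE when the sensing multiplier is not too small.
- In Section VI, we show that the CRB formula gives the true MMSE–rate boundary of Nakagami targets to first order as $T\to\infty$ at fixed SNRs, including under severe fading.

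### C. Notation

Information is measured in nats. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. The singular values of $x$ are $\sigma_i(x)$. We write $\mathbb E[\xi;\mathcal E]=\mathbb E[\xi\mathbf 1_{\mathcal E}]$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. ISAC Model and Main Result

### A. System Model

A block $X\in\mathbb C^{M\times T}$, with $T\ge M$, produces

$$Y_{\rm c}=HX+Z_{\rm c},\qquad Y_{\rm s}=H_{\rm s}X+Z_{\rm s}.$$

The noise entries are independent, with laws $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,\sigma_{\rm s}^2)$, respectively. The matrix $H\ne0$ is known to the transmitter and the communication receiver. The sensing receiver knows $X$ and estimates $H_{\rm s}\in\mathbb C^{N_{\rm s}\times M}$, which is independent of $X$. Let $\gamma_1\ge\dots\ge\gamma_n>0$ be the nonzero eigenvalues of $H^\dagger H$, and let $\Gamma=\operatorname{diag}(\gamma_i)$.

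**Definition 1 (Sensing distortion).** For $G=XX^\dagger/T$ and $r\ge0$, let

$$d_r(G)=\operatorname{tr}(G+rI)^{-1}.$$

If $H_{\rm s}$ has i.i.d. $\mathcal{CN}(0,\omega)$ entries and $r=\sigma_{\rm s}^2/(\omega T)$, the MMSE is $N_{\rm s}\sigma_{\rm s}^2d_r(G)/T$. The case $r=0$ is the CRB.

**Definition 2 (Capacity–distortion function).** Let

$$R_r(P,D)=\sup\Big\{\tfrac1T I(X;Y_{\rm c}):\ \mathbb E\operatorname{tr}G\le P,\ \mathbb E\,d_r(G)\le D\Big\},$$

$$V(\lambda,\eta)=\sup\big\{I(X;Y_{\rm c})-T\,\mathbb E[\lambda\operatorname{tr}G+\eta\,d_r(G)]\big\}.$$

The second supremum is over all input laws with finite power and distortion.

Let $Z,Z'$ be independent $n\times T$ matrices with i.i.d. $\mathcal{CN}(0,1)$ entries, and set

$$N=\Gamma^{-1/2}Z/\sqrt T,\qquad Y^\circ=Z'/\sqrt{\lambda T}.$$

For a cost $F$ on $\mathbb C^{n\times T}$, define the value of the equalized channel $y=x+N$ by

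$$V_F(\lambda)=\sup_{P_x}\big\{I(x;x+N)-T\,\mathbb E[\lambda\|x\|_F^2+F(x)]\big\}.$$

**Lemma 1 (Reduction to the row space).** Let $\lambda,\eta>0$, $F(x)=\eta\,d_r(xx^\dagger)$, and $\ell=\inf_{q>0}\{\lambda q+\eta/(q+r)\}$. Then

$$V(\lambda,\eta)=V_F(\lambda)-T(M-n)\ell.$$

*Proof.* In an eigenbasis of $H^\dagger H$, split $X$ into its first $n$ rows $\sqrt T x$ and the remaining rows $X_2$. The mutual information is $I(x;x+N)$. The Schur complement formula gives $d_r(G)\ge d_r(xx^\dagger)+d_r(X_2X_2^\dagger/T)$, which proves one inequality. Since $T\ge M$, for each $q>0$ we can choose $X_2$ as a measurable function of $x$ with $xX_2^\dagger=0$ and $X_2X_2^\dagger=TqI$. This proves the other. ∎

### B. Capacity Formula

For $\lambda\le\gamma_n$, the value without sensing is the water-filling value

$$V_{\rm wf}(\lambda)=T\sum_{i=1}^n\Big(\ln\frac{\gamma_i}{\lambda}-1+\frac{\lambda}{\gamma_i}\Big),$$

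and $Y^\circ$ is the corresponding equalized output. Define the scales

$$p=\frac1\lambda+\sqrt{\frac\eta\lambda},\qquad \kappa=\Big(\frac{\lambda}{\gamma_n}\Big)^{1/4},\qquad b=\sqrt{\kappa p}. \tag{1}$$

Let $\mathcal D=\{y:\sigma_{\min}(y)>3b\}$ if $r\le b^2$, and let $\mathcal D=\mathbb C^{n\times T}$ otherwise. For $y\in\mathcal D$, put

$$\hat d(y)=\mathbb E\Big[\operatorname{tr}\big((y+iN)(y^\dagger+iN^\dagger)+rI\big)^{-1};\ \|N\|\le b/32\Big].$$

The sign of $i$ is the same in both factors. The inverse exists by Lemma 4 below, and $\hat d$ is real because $N$ and $-N$ have the same law. Finally, let

$$\hat V(\lambda,\eta)=V_{\rm wf}(\lambda)+\ln\mathbb E\big[e^{-T\eta\,\hat d(Y^\circ)};\ Y^\circ\in\mathcal D\big]-T(M-n)\ell. \tag{2}$$

**Theorem 1 (Capacity formula).** There is an absolute constant $K$ with the following property. For every $H$, $r\ge0$, $\eta>0$, $T\ge\max\{M,2n\}$, and $0<\lambda\le\gamma_n/K$,

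$$|V(\lambda,\eta)-\hat V(\lambda,\eta)|\le\Big(\frac{K\lambda}{\gamma_n}\Big)^{T/8}.$$

The proof is in Section IV. We have not optimized $K$, and the value that the proof would give is large.

### C. ISAC Boundary

The least power compatible with distortion $D>0$ is $P_{\min}=M(M/D-r)_+$. For $P>P_{\min}$, define

$$\lambda_0=\frac{n\ln(1+\gamma_1P/n)}{P-P_{\min}},\qquad \hat R_r(P,D)=\inf_{0<\lambda\le\lambda_0,\ \eta>0}\Big\{\frac{\hat V(\lambda,\eta)}T+\lambda P+\eta D\Big\}.$$

**Corollary 1 (Capacity–distortion function).** If $T\ge\max\{M,2n\}$ and $K\lambda_0\le\gamma_n$, then

$$|R_r(P,D)-\hat R_r(P,D)|\le\frac1T\Big(\frac{K\lambda_0}{\gamma_n}\Big)^{T/8}.$$

*Proof.* The function $R_r$ is concave and nondecreasing, and $(P,D)$ is interior to its domain. Hence $R_r(P,D)\le V(\lambda,\eta)/T+\lambda P+\eta D$ for all $\lambda,\eta\ge0$, with equality at a supergradient.

At a supergradient, $\lambda>0$ because $R_r$ is unbounded in $P$. Moreover,

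$$\lambda(P-P_{\min})\le R_r(P,D)\le n\ln(1+\gamma_1P/n),$$

so $\lambda\le\lambda_0$. Since $V(\lambda,\eta)\uparrow V(\lambda,0)$ as $\eta\downarrow0$, the infimum may be restricted to $\eta>0$. Now apply Theorem 1. ∎

*Remark 1 (Range covered).* Take $r=0$, $D_{\min}=M^2/P$, and $\mathsf{snr}=\gamma_nP/n$. The SNR hypothesis becomes

$$1-\frac{D_{\min}}D\ \ge\ \frac{K\ln(1+\mathsf{snr}\,\gamma_1/\gamma_n)}{\mathsf{snr}}.$$

For bounded $\gamma_1/\gamma_n$, this excludes only distortions within a relative distance $O(\ln\mathsf{snr}/\mathsf{snr})$ of the sensing-optimal corner. If the hypothesis holds with a fixed margin, the error decays exponentially in $T$ at fixed SNR, even when $M$ and $n$ grow in proportion to $T$.

## III. Analytic Sensing Costs

### A. Complexified Signal Space

Regard $\mathbb V=\mathbb C^{n\times T}$ as a real Euclidean space. Its complexification consists of pairs $z=(z',z'')\in\mathbb C^{n\times T}\times\mathbb C^{T\times n}$, where $x\in\mathbb V$ is identified with $(x,x^\dagger)$. Define

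$$\|z\|=\max\{\|z'\|,\|z''\|\},\qquad \langle z,w\rangle=\tfrac12\operatorname{tr}(z'w''+w'z'').$$

Then $|\langle z,w\rangle|\le n\|z\|\|w\|$. Gradients are taken with respect to this bilinear form. A Hermitian $n\times n$ matrix $\Sigma$ acts by $\Sigma z=(\Sigma z',z''\Sigma)$. For $\xi\in\mathbb V$, write $\mathsf j\xi=i(\xi,\xi^\dagger)$. Then

$$\max\{\|x\|,\|\xi\|\}\le\|x+\mathsf j\xi\|\le\|x\|+\|\xi\|.$$

In this section $b>0$ and $A\ge0$ are free parameters, $\delta=b/32$, and $t=1/\gamma_n$. We use one of two families of sets:

- (a) $\mathcal D_k=\mathbb V$ for all $k$;
- (b) $\mathcal D_k=\{x:\sigma_{\min}(x)>kb\}$.

Let $\mathcal T(\rho)=\{x+w:x\in\mathcal D_1,\ \|w\|<\rho\}$, with $w$ in the complexification. We assume that $F$ is real on $\mathcal D_1$ and extends holomorphically from $\mathcal D_1$ to $\mathcal T(8\delta)$, where

$$|F|\le nA,\qquad \|\nabla F\|\le A/b. \tag{3}$$

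We also assume, for a sufficiently small absolute constant $c_*$, that

$$\lambda t\le c_*,\qquad t(1+A)\le c_*b^2. \tag{4}$$

The symbol $\varepsilon$ denotes a bound of the form $\exp(-cTb^2/t)$. By (4), it absorbs factors $C(T(1+A))^C$.

Let $\Xi\in\mathbb V$ have independent centered complex Gaussian entries of variance at most $2t/T$. Since $n\le T$, the standard estimates for Gaussian matrices give

$$\mathbb E\|\Xi\|\le C\sqrt t,\qquad \mathbb P(\|\Xi\|>b/100)\le\varepsilon. \tag{5}$$

By Lévy's inequality, the tail bound also holds for the supremum over $[0,1]$ of a Brownian motion whose value at time one has this form.

### B. Removing the Noise

Define, on $\mathcal T(7\delta)$,

$$\hat F(z)=\mathbb E[F(z+\mathsf jN);\ \|N\|\le\delta].$$

This function is holomorphic, real on $\mathcal D_1$, and satisfies (3).

**Lemma 2 (Nearly unbiased cost estimate).** For $x\in\mathcal D_1$,

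$$\big|\mathbb E[\hat F(x+N);\|N\|\le\delta]-F(x)\big|\le\varepsilon.$$

*Proof.* Let $N'$ be an independent copy of $N$, and let $w=N+\mathsf jN'$. By (3) and (5), the expectation is within $\varepsilon$ of $\mathbb E[F(x+w);\|w\|\le\delta]$. Both the law and the norm of $w$ are invariant under $w\mapsto e^{i\theta}w$. By the mean-value property, the last expectation equals $F(x)\,\mathbb P(\|w\|\le\delta)$. ∎

Lemma 2 removes the noise from the cost. For achievability we must also remove it from the weight $e^{-T\hat F}$. The same averaging would give an oscillatory integral in $2nT$ dimensions, with no evident sign. We construct an approximation to its logarithm instead.

**Lemma 3 (Dimension-free backward heat flow).** Let $\Sigma'$ be diagonal with $0\prec\Sigma'\preceq2tI$, and let $\Delta=\operatorname{div}(\Sigma'\nabla)$ on $\mathbb V$. There is a real function $g_s(y)$ on $[0,1]\times\mathcal D_1$, of class $C^1$ in $s$ and smooth in $y$, such that $g_0=\hat F$, $|g_s|\le2nA$, $\|\nabla g_s\|\le2A/b$, and

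$$\Big|\partial_sg_s+\frac1{4T}\Delta g_s-\frac14\langle\nabla g_s,\Sigma'\nabla g_s\rangle\Big|\le\varepsilon. \tag{6}$$

*Proof.* See Appendix A. ∎

### C. Matching Converse and Achievability

**Proposition 1 (Tightness of the duality bound).** Assume (3) and (4). Let $U:\mathbb V\to\mathbb R$ be measurable, with $|U|\le nA$, $U=\hat F$ on $\mathcal D_3$, and

$$\mathbb E\,U(x+N)\le F(x)+\varepsilon\quad\text{for all }x\in\mathbb V. \tag{7}$$

Let $Z_U=\mathbb E\,e^{-TU(Y^\circ)}$, and let $q$ be the law of $Y^\circ$ reweighted by $e^{-TU}/Z_U$. If $\zeta=q(\mathbb V\setminus\mathcal D_6)\le1/4$, then

$$|V_F(\lambda)-V_{\rm wf}(\lambda)-\ln Z_U|\le\varepsilon+C(1+nTA)\zeta.$$

*Proof.* For an input of finite power and $y=x+N$, we have $I(x;y)=\mathbb E[-\ln q(y)]-h(N)-D(P_y\|q)$. Substituting the density of $q$ gives

$$I(x;y)-T\mathbb E[\lambda\|x\|_F^2+F(x)]=V_{\rm wf}+\ln Z_U+T\,\mathbb E[U(y)-F(x)]-D(P_y\|q). \tag{8}$$

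The upper bound on $V_F$ follows from (7). For the lower bound, we construct an input that makes the last two terms small.

*Step 1: A Gaussian reference path.* Put $\Sigma=\Gamma^{-1}$, $B_s=I-(1-s)\lambda\Sigma$, and $\Sigma'=\Sigma B_0^{-1}$. By (4), $\frac9{10}I\preceq B_s\preceq I$ and $\Sigma'\preceq2tI$.

Under a reference law $\mathbb P_0$, let $y_s=y_0+W_s$ for $0\le s\le1$. Here $y_0$ has the law of $Y^\circ$, and $W$ is an independent Brownian motion such that $W_1$ has independent $\mathcal{CN}(0,\Sigma'/T)$ columns. Its generator is $\Delta/(4T)$.

Gaussian regression gives $\mathbb E[y_s\mid y_1]=B_sy_1$. Hence the residual process

$$y_s-B_sy_1=(1-s)\lambda\Sigma y_0+W_s-B_sW_1 \tag{9}$$

is independent of $y_1$. At $s=0$ its column covariance is $(I-B_0)/(\lambda T)=\Sigma/T$, so it has the law of $N$.

*Step 2: The input.* Take $g$ from Lemma 3 and define

$$\frac{d\mathbb P_1}{d\mathbb P_0}=\frac{e^{-Tg_1(y_1)}\mathbf 1\{y_1\in\mathcal D_5\}}{Z_1},\qquad x=B_0y_1,$$

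where $Z_1$ is the normalizer. The weight depends only on $y_1$. Under $\mathbb P_1$, therefore, the process (9) keeps its law and remains independent of $y_1$. In particular, $(x,y_0)$ is an input–output pair of the channel. Since $x\in\mathcal D_4$, Lemma 2 gives

$$T\,\big|\mathbb E[U(y_0)-F(x)]\big|\le\varepsilon. \tag{10}$$

Let $\mathcal E=\{y_1\in\mathcal D_5,\ y_s\in\mathcal D_3\text{ for all }s\}$. By (5) and (9), $\mathbb P_1(\mathcal E^c)\le\varepsilon$.

*Step 3: A path started from $q$.* Let $v_s=\nabla g_s(y_s)$ if $y_s\in\mathcal D_2$, and let $v_s=0$ otherwise. Define

$$\frac{d\mathbb P_2}{d\mathbb P_0}=\frac{e^{-TU(y_0)}}{Z_U}\exp\Big(-T\int_0^1\langle v_s,dW_s\rangle-\frac T4\int_0^1\langle v_s,\Sigma'v_s\rangle ds\Big).$$

Since $v$ is bounded, Girsanov's theorem shows that $\mathbb P_2$ is a probability law. Under it, $y_0\sim q$, and $y_s-y_0$ is a Brownian motion with added drift $-\frac12\Sigma'v_s$. The drift has operator norm at most $2tA/b\le b/2$. Hence $\mathbb P_2(\mathcal E^c)\le\zeta+\varepsilon$.

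*Step 4: Comparison.* Apply Itô's formula to $g_s(y_s)$ up to the exit time from $\mathcal D_2$. On $\mathcal E$ we have $U(y_0)=g_0(y_0)$, so (6) gives

$$\frac{d\mathbb P_1}{d\mathbb P_2}=\frac{Z_U}{Z_1}\,e^{O(\varepsilon)}\quad\text{on }\mathcal E.$$

Integrating over $\mathcal E$ shows that $Z_U/Z_1=1+O(\zeta+\varepsilon)$. Thus $\mathbb P_1$ and $\mathbb P_2$ are within $C(\zeta+\varepsilon)$ in total variation.

Let $L$ be the density of the $\mathbb P_1$-law of $y_0$ with respect to $q$. Then $\int|L-1|\,dq\le C(\zeta+\varepsilon)$. The bounds on $g_1$ and $U$ give $L\le Ce^{3nTA}$. Since $L\ln L-L+1\le|L-1|\max\{1,\ln L\}$, we obtain

$$D(P_{y_0}\|q)\le C(1+nTA)(\zeta+\varepsilon).$$

Together with (8) and (10), this proves the lower bound. ∎

**Theorem 2 (General analytic costs).** There is an absolute constant $K'$ with the following property. Let $n\le T$, and let $F:\mathbb V\to\mathbb R$ extend holomorphically to $\{x+w:x\in\mathbb V,\|w\|<b/4\}$ and satisfy (3) there. If $\gamma_n\ge K'\max\{\lambda,(1+A)/b^2\}$, then

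$$\Big|V_F(\lambda)-V_{\rm wf}(\lambda)-\ln\mathbb E\,e^{-T\hat F(Y^\circ)}\Big|\le e^{-Tb^2\gamma_n/K'}.$$

*Proof.* Apply Proposition 1 with family (a) and $U=\hat F$. Then $\zeta=0$, and (7) follows from Lemma 2. ∎

## IV. Target-Response Estimation

### A. Analyticity of the Distortion

**Lemma 4 (Resolvent bounds).** Let $\Lambda\succeq0$ satisfy $xx^\dagger+\Lambda\succeq b^2I$, and let $z=x+w$ with $\|w\|\le b/4$. Then $J=(z'z''+\Lambda)^{-1}$ exists, and

$$\|J\|\le3/b^2,\qquad \|Jz'\|\le3/b,\qquad \|z''J\|\le3/b.$$

*Proof.* Let $S=(xx^\dagger+\Lambda)^{-1/2}$, so that $\|S\|\le1/b$ and $\|Sx\|\le1$. Then $S(z'z''+\Lambda)S=I+E$ with $\|E\|\le9/16$. Hence $J=S(I+E)^{-1}S$. The claims follow from $\|(I+E)^{-1}\|\le16/7$ and $\|Sz'\|,\|z''S\|\le5/4$. ∎

The cost $\eta\,d_r(xx^\dagger)$ extends as $F(z)=\eta\operatorname{tr}J$ with $\Lambda=rI$. Its gradient is $-2\eta(J^2z',z''J^2)$. Thus (3) holds with

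$$A=18\eta/b^2, \tag{11}$$

using family (a) if $r>b^2$ and family (b) if $r\le b^2$.

*Remark 2 (Other costs).* Let $n=M$. Lemma 4 gives (3) with family (a) and the same $A$ for two further costs. One is the MMSE $\eta\operatorname{tr}(G+\Lambda)^{-1}$ of a Gaussian target with transmit correlation, where $\Lambda\succeq b^2I$. The other is $\eta M\det(G+rI)^{-1/M}$ with $r\ge b^2$, which is proportional to the waveform-conditioned Nakagami bound of [1]. Under its SNR condition, Theorem 2 therefore evaluates that outer bound without the covariance relaxation.

### B. Nearly Singular Waveforms

When $r\le b^2$, the function $\hat F$ is available only away from singular waveforms, but the converse must cover all inputs. In the next two lemmas, $r\le b^2$, $b$ and $A$ are given by (1) and (11), and $\kappa$ is below a small absolute constant.

**Lemma 5 (Global extension).** There is a function $U$ with $|U|\le nA$ that equals $\hat F$ on $\mathcal D_3$ and satisfies (7).

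**Lemma 6 (Small singular values are rare).** If $T\ge2n$, the function $U$ constructed for Lemma 5 satisfies $\zeta\le(C\sqrt\kappa)^Te^{-cTA}$.

Both lemmas are proved in Appendix B.

### C. Proof of Theorem 1

Since $\lambda p\ge1$ and $\eta\le\lambda p^2$, definitions (1) and (11) give

$$\lambda t=\kappa^4,\qquad t/b^2\le\kappa^3,\qquad tA/b^2\le18\kappa^2. \tag{12}$$

Thus (4) holds when $K$ is large, and $\varepsilon\le e^{-cT/\kappa^3}\le(C\sqrt\kappa)^T$.

If $r>b^2$, apply Theorem 2. If $r\le b^2$, apply Proposition 1 with Lemmas 5 and 6. Because $(1+nTA)e^{-cTA}\le Cn$, its error is at most $(C\sqrt\kappa)^T$. Restricting the expectation that defines $Z_U$ to $\mathcal D=\mathcal D_3$ changes $\ln Z_U$ by at most $2\zeta$, and $U=\eta\hat d$ on that set.

In both cases Lemma 1 gives $|V-\hat V|\le(C\sqrt\kappa)^T=(C^8\lambda/\gamma_n)^{T/8}$. ∎

## V. Exact Optimality of Semi-Unitary Signaling

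We now turn to large $\lambda$. Let $S$ be uniform on $\{S\in\mathbb C^{n\times T}:SS^\dagger=I\}$. For diagonal $B\succeq0$, put $\mathcal I(B)=I(BS;BS+N)$. An expression for this quantity through a matrix Bessel function is given in [5, Prop. 1].

**Theorem 3 (Sharp threshold).** Let $T\ge M$, $\lambda,\eta>0$, and $\eta\ge4\lambda r^2$. An input with deterministic sample covariance attains $V(\lambda,\eta)$ if and only if $\lambda\ge\gamma_1$. In that case,

$$V(\lambda,\eta)=\max_{B\succeq0\ \text{diagonal}}\big\{\mathcal I(B)-T[\lambda\operatorname{tr}B^2+\eta\,d_r(B^2)]\big\}-T(M-n)\ell. \tag{13}$$

*Proof.* *Sufficiency.* The maximum in (13) exists, since $\mathcal I$ is continuous and grows at most logarithmically. Let $B$ attain it.

By data processing, $\mathcal I$ is nondecreasing in each diagonal entry. The function $\lambda q+\eta/(q+r)$ strictly decreases up to $q_0=\sqrt{\eta/\lambda}-r$, where it attains $\ell$. The hypotheses give $q_0>0$ and $q_0\ge r$. Hence $B\succ0$ and $B^2\succeq rI$.

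Let $P_B$ be the law of $BS+N$. Every $x$ can be written as $B'S_0$, with $B'=(xx^\dagger)^{1/2}$ and $S_0S_0^\dagger=I$. The divergence $\iota(B')=D(P_{B'S_0+N}\|P_B)$ does not depend on $S_0$, because $P_B$ is right-unitarily invariant. Define

$$\Phi(B')=T[\lambda\operatorname{tr}B'^2+\eta\,d_r(B'^2)]-\iota(B').$$

Every input satisfies $I(x;x+N)\le\mathbb E\,\iota(B')$, with equality for $x=BS$. By Lemma 1, it suffices to show that $B$ minimizes $\Phi$ over all $B'\succeq0$.

First, $B$ is stationary. For diagonal $B'$, convexity of divergence gives

$$0\le\iota(B')-\mathcal I(B')=D(P_{B'}\|P_B)\le T\gamma_1\|B'-B\|_F^2.$$

Hence the diagonal of $\nabla\Phi(B)$ vanishes. The off-diagonal part vanishes because $\Phi$ is invariant under conjugation by diagonal unitary matrices.

Next, the density of $P_B$ is proportional to

$$e^{-T\operatorname{tr}y^\dagger\Gamma y}\ \mathbb E_S\,e^{2T\operatorname{Re}\operatorname{tr}y^\dagger\Gamma BS}.$$

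The logarithm of the second factor is convex in $y$. Therefore

$$\Phi(B')=T\operatorname{tr}[(\lambda I-\Gamma)B'^2]+\Psi(B')+T\eta\operatorname{tr}f(B'),$$

where $\Psi$ is smooth and convex and $f(a)=1/(a^2+r)$. The first term is convex when $\lambda\ge\gamma_1$. For an eigenvalue $a$ of $B$ and any $a'\ge0$,

$$f(a')-f(a)-f'(a)(a'-a)=\frac{(a'-a)^2(a^2+2aa'-r)}{(a^2+r)^2(a'^2+r)}\ge0.$$

Expanding in eigenbases of $B$ and $B'$ gives $\operatorname{tr}[f(B')-f(B)-f'(B)(B'-B)]\ge0$. All three terms of $\Phi$ thus lie above their tangent planes at $B$, so $B$ is a global minimizer.

*Necessity.* Suppose an input with deterministic $G$ is optimal, and let $P^*$ be its output law. Mix it with a vanishing point mass at any $X_0$ with $G_0=X_0X_0^\dagger/T\succ0$. Optimality and lower semicontinuity of divergence give

$$D(P_{Y_{\rm c}|X_0}\|P^*)\le V(\lambda,\eta)+T[\lambda\operatorname{tr}G_0+\eta\,d_r(G_0)].$$

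Under the optimal input, $\|HX\|_F$ equals a constant $a$. The left side is therefore at least $(\|HX_0\|_F-a)_+^2$ minus a constant.

Take $G_0=I+s\,vv^\dagger$, where $v$ is a unit top eigenvector of $H^\dagger H$. As $s\to\infty$, we obtain $T\gamma_1s-O(\sqrt s)\le T\lambda s+O(1)$. Hence $\lambda\ge\gamma_1$. ∎

## VI. Nakagami Target-Response Estimation

Let $H_{\rm s}$ have i.i.d. circularly symmetric Nakagami entries with shape $m\ge1/2$ and power $\omega$, as in [1]. Let $R^{\rm N}(P,D)$ be the capacity–distortion function for the true normalized error

$$d^{\rm N}(X)=\frac{T}{N_{\rm s}\sigma_{\rm s}^2}\,\mathbb E\big[\|H_{\rm s}-\mathbb E[H_{\rm s}\mid Y_{\rm s},X]\|_F^2\ \big|\ X\big].$$

**Proposition 2 (Nakagami targets).** Let $0<\rho\le\min\{1/2,1/(4\gamma_1)\}$. There is $r_*>0$, depending only on $m$ and $\rho$, such that $\sigma_{\rm s}^2/(\omega T)\le r_*$ implies

$$R_0(P,D)\le R^{\rm N}(P,D)\le R_0(P+M\rho,D+M\rho)+3n\sqrt{\gamma_1\rho}.$$

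*Proof.* See Appendix C. ∎

**Corollary 2 (First-order Nakagami boundary).** Fix $m$, $\omega$, $\sigma_{\rm s}^2$, and $P_0,D_0>0$ with $P_0D_0>1$. Set $P=MP_0$ and $D=MD_0$. Let $T\to\infty$ along any sequence of channels with bounded $\gamma_1$ that satisfy the hypotheses of Corollary 1 for $r=0$. Then

$$R^{\rm N}(P,D)=(1+o(1))\,\hat R_0(P,D)+o(n).$$

*Proof.* Choose $0<\rho_0<\min\{P_0,D_0\}$ with $(P_0-\rho_0)(D_0-\rho_0)\ge1$. Concavity and nonnegativity of $R_0$ give

$$R_0(P+M\rho,D+M\rho)\le(1+\rho/\rho_0)R_0(P,D).$$

Apply Proposition 2 and Corollary 1, and let $\rho\to0$ after $T\to\infty$. ∎

This includes $m<1$, where the prior has infinite Fisher information [1].

## VII. Conclusion

For $T\ge\max\{M,2n\}$ and $\lambda\le\gamma_n/K$, the optimization over ISAC input laws reduces to the Gaussian integral (2). The error is at most $(K\lambda/\gamma_n)^{T/8}$ nats per block, whatever the array size. For the CRB, semi-unitary signaling is exactly optimal precisely when $\lambda\ge\gamma_1$.

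The range $\gamma_n/K<\lambda<\gamma_1$ is not resolved here, and it is wide for channels with very weak nonzero modes. Finding the best constant $K$ is also open, as is extending the exponential error bound to the true MMSE of non-Gaussian targets.

## Appendix A: Proof of Lemma 3

We keep the imaginary noise in a separate real variable $\xi$. The heat flow then runs forward in $\xi$, and only a first-order term acts on the holomorphic variable $z$.

Let $W$ be the Brownian motion with generator $\Delta/(4T)$, and write $\mathcal P_sf(\xi)=\mathbb Ef(\xi+W_s)$. Put $\tau=2t$ and $a=A/b$. By (4), we may assume $2e\tau a\le\delta/2$ and $\tau\le\delta^2$.

We use Nagumo's estimate. Let $f$ be holomorphic on an open set, and let $d(z)$ be the operator-norm distance to its complement. Then

$$\|f(z)\|\le\frac{\alpha}{d(z)^k}\ \text{ for all }z\quad\Longrightarrow\quad\|Df(z)[w]\|\le\frac{e(k+1)\alpha\|w\|}{d(z)^{k+1}}. \tag{14}$$

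This is Cauchy's estimate on a disc of radius $d(z)/(k+1)$ in the direction $w$. It involves no dimensional constant.

### A. Existence

For $z\in\mathcal T(5\delta)$, let $u_0(z,\xi)=\hat F(z+\mathsf j\xi)$ if $\|\xi\|\le2\delta$, and let $u_0=0$ otherwise. We solve

$$u_s=\mathcal P_su_0+\frac14\int_0^s\mathcal P_{s-s'}\langle\nabla_zu_{s'},\Sigma'\nabla_zu_{s'}\rangle\,ds'. \tag{15}$$

Set $u^{(0)}_s=\mathcal P_su_0$, $v^{(k)}=\nabla_zu^{(k)}$, and

$$u_s^{(k+1)}=\frac14\sum_{l+l'=k}\int_0^s\mathcal P_{s-s'}\langle v_{s'}^{(l)},\Sigma'v_{s'}^{(l')}\rangle\,ds'.$$

By symmetry of Hessians,

$$v_s^{(k+1)}=\frac12\sum_{l+l'=k}\int_0^s\mathcal P_{s-s'}\big(Dv_{s'}^{(l)}[\Sigma'v_{s'}^{(l')}]\big)\,ds'.$$

The operator $\mathcal P_s$ does not increase supremum norms. By (14) on $\mathcal T(5\delta)$ and induction,

$$\|v_s^{(k)}(z,\xi)\|\le a_k\Big(\frac{s}{d(z)}\Big)^k,\qquad a_0=a,\qquad a_{k+1}=\frac{e\tau}2\sum_{l+l'=k}a_la_{l'}.$$

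In the induction step, the factor $l+1\le k+1$ from (14) is canceled by the time integral. This is the Catalan recursion, so $a_k\le a(2e\tau a)^k$.

On $\mathcal T(4\delta)$ we have $d\ge\delta$. The series therefore converge uniformly there for $s\le1$, and $u=\sum_ku^{(k)}$ solves (15) with

$$\|\nabla_zu\|\le2a,\qquad |u|\le nA+n\tau a^2\le2nA.$$

### B. Effect of the Truncation

Fix $h\in\mathbb V$ with $\|h\|\le\delta$. Both $u_s(z,\xi+h)$ and $u_s(z+\mathsf jh,\xi)$ solve an equation of the form (15) on $\mathcal T(3\delta)$. Let $f_s$ be their difference. Their initial values agree for $\|\xi\|\le\delta$, so $|f_0|\le\psi$, where $\psi(\xi)=2nA\,\mathbf 1\{\|\xi\|>\delta\}$. Moreover,

$$f_s=\mathcal P_sf_0+\int_0^s\mathcal P_{s-s'}\big(Df_{s'}[w_{s'}]\big)\,ds',$$

where $w$ is $\Sigma'/4$ applied to the sum of the two gradients. Thus $\|w\|\le\tau a$.

Iterate this linear equation. By (14) on $\mathcal T(3\delta)$ and positivity of $\mathcal P_s$, the $k$th term is at most $(e\tau as/d(z))^k\,\mathcal P_s\psi(\xi)$. The remainder after $k$ steps is at most $4nA(e\tau as/d(z))^k$, which tends to zero on $\mathcal T(2\delta)$. On that set, (5) gives

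$$|f_s(z,0)|\le2\mathcal P_s\psi(0)\le\varepsilon.$$

Consequently $\tilde u_s(z,\xi)=u_s(z-\mathsf j\xi,\xi)$ satisfies

$$|\tilde u_s(z,\xi)-\tilde u_s(z,0)|\le\varepsilon,\qquad z\in\mathcal T(\delta),\ \|\xi\|\le\delta. \tag{16}$$

### C. Averaging

By (15) and the chain rule, in the sense of distributions,

$$\partial_s\tilde u=\frac1{4T}\Big(\Delta_\xi\tilde u+2i\operatorname{div}_\xi(\Sigma'\nabla_z\tilde u)-\Delta_z\tilde u\Big)+\frac14\langle\nabla_z\tilde u,\Sigma'\nabla_z\tilde u\rangle. \tag{17}$$

Let $\vartheta$ be the product, over the $2nT$ real coordinates, of a fixed smooth even probability density rescaled to $[-\delta/(2T),\delta/(2T)]$. It is supported in $\|\xi\|<\delta$. Its first and second partial derivatives have $L^1$ norms at most $CT/\delta$ and $CT^2/\delta^2$. Define

$$g_s(z)=\int\tilde u_s(z,\xi)\,\vartheta(\xi)\,d\xi.$$

Then $g_0=\hat F$, and $g$ inherits the bounds on $u$ and $\nabla_zu$. Let $\bar z$ denote the conjugation $x+\mathsf j\xi\mapsto x-\mathsf j\xi$. The recursion preserves the identity $u_s(\bar z,-\xi)=\overline{u_s(z,\xi)}$, so $g_s$ is real on $\mathcal D_1$.

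Integrate (17) against $\vartheta$ at $z\in\mathcal D_1$, and move the $\xi$-derivatives onto $\vartheta$. The resulting right side is continuous in $s$, because $u_s$ and its $z$-derivatives are bounded and continuous in $s$ with values in $L^1_{\rm loc}(d\xi)$.

In the two terms with $\xi$-derivatives, we may subtract $\tilde u_s(z,0)$ from $\tilde u_s(z,\xi)$. By (16) and Cauchy's estimate, these terms total at most $CT^3\tau\varepsilon/\delta^2$. The same estimates show that replacing $\tilde u$ by $g$ in the quadratic term costs at most $C\tau a\varepsilon/\delta$. This proves (6). ∎

## Appendix B: Nearly Singular Waveforms

### A. Proof of Lemma 5

Fix a smooth even function $k_0\ge0$ such that $\sigma^2+k_0(\sigma)=6$ for $|\sigma|\le2$, $6\le\sigma^2+k_0(\sigma)\le9$ for $2\le|\sigma|\le3$, and $k_0(\sigma)=0$ for $|\sigma|\ge3$. For $0\le\theta\le1$, define

$$k(y)=b^2k_0\big((yy^\dagger)^{1/2}/b\big),\qquad J_\theta(y,w)=\big((y+w')(y^\dagger+w'')+rI+\theta k(y)\big)^{-1}.$$

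Lemma 4 applies for all $y$ when $\theta=1$, and for $y\in\mathcal D_1$ when $\theta$ is arbitrary. Set

$$U(y)=\eta\,\mathbb E[\operatorname{tr}J_1(y,\mathsf jN);\|N\|\le\delta],\qquad \tilde F(y)=\eta\operatorname{tr}J_1(y,0)=\sum_i\varphi(\sigma_i(y)),$$

where $\varphi(\sigma)=\eta/(\sigma^2+r+b^2k_0(\sigma/b))$. Then $U$ is real, $|U|\le nA$, and $U=\hat F$ on $\mathcal D_3$. It remains to prove (7).

*Lipschitz estimates.* Suppose $f(s)=\int e^{i\nu s}\check f(\nu)\,d\nu$. By Duhamel's formula, $f$ acts on Hermitian matrices as a Lipschitz map with constant $\int|\nu||\check f(\nu)|\,d\nu$, in both the operator and nuclear norms. Apply this to $b^2k_0(\cdot/b)$ and to $\varphi'$, evaluated at $\begin{pmatrix}0&y\\y^\dagger&0\end{pmatrix}$. Uniformly in $r/b^2\in[0,1]$, we get

$$\|Dk(y)[v]\|_1\le Cb\|v\|_1,\qquad \|\nabla\tilde F(y)-\nabla\tilde F(\tilde y)\|\le\frac{CA}{b^2}\|y-\tilde y\|. \tag{18}$$

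The derivative of $\eta\operatorname{tr}J_1(y,w)$ in a real direction $v$ is

$$-\eta\operatorname{tr}\Big[J_1^2\big(v(y^\dagger+w'')+(y+w')v^\dagger+Dk(y)[v]\big)\Big].$$

It is holomorphic in $w$ and bounded by $C(A/b)\|v\|_1$ for $\|w\|\le b/4$. By Schwarz's lemma, it differs from its value at $w=0$ by at most $C(A/b^2)\|w\|\|v\|_1$. Averaging over $w=\mathsf jN$ and using (5) and (12), we obtain

$$|(U-\tilde F)(y)-(U-\tilde F)(\tilde y)|\le C\kappa^{3/2}\frac Ab\|y-\tilde y\|_1. \tag{19}$$

*The inequality $U\le\hat F$ on $\mathcal D_1$.* We have $\partial_\theta\operatorname{tr}J_\theta=-\operatorname{tr}(J_\theta^2k)$. On the range of $k(y)$, the commuting matrix $J_\theta(y,0)$ is at least $1/(10b^2)$. Schwarz's lemma also gives $\|J_\theta(y,w)^2-J_\theta(y,0)^2\|\le C\|w\|/b^5$. Hence, for small $\kappa$,

$$\partial_\theta\,\mathbb E[\operatorname{tr}J_\theta(y,\mathsf jN);\|N\|\le\delta]\le-\frac{\operatorname{tr}k(y)}{b^4}\Big(\frac{1-\varepsilon}{100}-C\kappa^{3/2}\Big)\le0.$$

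Thus $U\le\hat F$ on $\mathcal D_1$. By Lemma 2, inequality (7) holds whenever $\sigma_{\min}(x)\ge2b$.

*The remaining inputs.* For any other $x$, let $\tilde x$ have the same singular vectors and singular values $\max\{\sigma_i(x),2b\}$. Since $\varphi$ is constant on $[0,2b]$, the function $\tilde F$ is constant on the segment from $x$ to $\tilde x$. By (18), the derivative of $\mathbb E\tilde F(\cdot+N)$ along that segment has modulus at most $C(A/b^2)\,\mathbb E\|N\|\,\|x-\tilde x\|_1$. Together with (19), this gives

$$\mathbb E\,U(x+N)-\mathbb E\,U(\tilde x+N)\le C\kappa^{3/2}\frac Ab\|x-\tilde x\|_1.$$

For $\sigma\le2b$ and $r\le b^2$,

$$\frac1{\sigma^2+r}-\frac1{4b^2+r}\ge\frac{2(2b-\sigma)}{25b^3}.$$

Hence $F(x)-F(\tilde x)\ge c(A/b)\|x-\tilde x\|_1$. For small $\kappa$, inequality (7) at $\tilde x$ therefore implies (7) at $x$. ∎

### B. Proof of Lemma 6

Use singular-value coordinates with unordered squared singular values $s_1,\dots,s_n$. The Jacobian is proportional to $\prod_is_i^{T-n}\prod_{i<l}(s_i-s_l)^2$. Under $q$, condition on the singular vectors and on $s_2,\dots,s_n$. The conditional density of $s=s_1$ is proportional to

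$$s^{T-n}\,\Pi(s)^2\exp\big(-T[\lambda s+\varphi(\sqrt s)+\chi(s)]\big),$$

where $\Pi$ is a real polynomial of degree $n-1$ and $\chi$ is the restriction of $U-\tilde F$. We compare the intervals $[0,36b^2]$ and $[p,2p]$ using four estimates.

1. By (19), the oscillation of $\chi$ on $[0,2p]$ is at most $C\kappa^{3/2}A\sqrt p/b=C\kappa A$.
2. We have $\varphi(\sqrt s)\ge\eta/(37b^2)=cA$ on the first interval, and $\varphi(\sqrt s)\le\eta/p\le\kappa A$ on the second.
3. By (1), $\eta/p=(\lambda p-1)^2/(\lambda p)\ge\lambda p-2$. Hence $\lambda p\le2+\kappa A$.
4. We have $\max_{[0,2p]}\Pi^2\le C^np^{-1}\int_p^{2p}\Pi^2$. To see this, map $[p,2p]$ onto $[-1,1]$ and expand in Legendre polynomials. The one of degree $l$ is bounded by $6^l$ on $[-3,1]$.

The conditional probability of $s\le36b^2$ is therefore at most

$$C^n(36\kappa)^{T-n+1}\exp\big(T[4+C\kappa A-cA]\big).$$

A union bound over the $n$ singular values, with $T-n\ge T/2$ and $\kappa$ small, completes the proof. ∎

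## Appendix C: Proof of Proposition 2

The least-squares estimator gives $d^{\rm N}\le d_0$, which proves the first inequality. For the second, we first show that

$$d^{\rm N}(X)\ge d_\rho(G)-M\rho. \tag{20}$$

The Nakagami density $f$ is smooth and positive on $\mathbb C\setminus\{0\}$. Choose a smooth radial function $0\le\chi\le1$, compactly supported in that set, with $\int\chi^2f\ge1-\rho^2$. Mark each entry $h$ independently with probability $\chi(h)^2$. Reveal the marks and all unmarked entries to the estimator.

Given this information, the marked entries are i.i.d. with density proportional to $\chi^2f$. This density has finite Fisher information $\mathsf J/\omega$, and by scaling $\chi$ with $\omega$ we may take $\mathsf J$ to depend only on $m$ and $\rho$.

The van Trees inequality [11] bounds the error covariance below by the inverse of the sum of the prior and data Fisher information matrices. For a row with marked set $\mathcal S$, its error multiplied by $T/\sigma_{\rm s}^2$ is thus at least

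$$\operatorname{tr}\Big(G_{\mathcal{SS}}+\frac{\mathsf J\sigma_{\rm s}^2}{\omega T}I\Big)^{-1}\ge\operatorname{tr}(G_{\mathcal{SS}}+\rho I)^{-1}\ge d_\rho(G)-\frac{M-|\mathcal S|}\rho.$$

Here we took $r_*=\rho/\mathsf J$ and used eigenvalue interlacing. Since $\mathbb E(M-|\mathcal S|)\le M\rho^2$, inequality (20) follows.

Now let $X$ be feasible for $R^{\rm N}(P,D)$. Let $\tilde X$ have the same singular vectors and sample covariance $G+\rho I$. By (20), $\tilde X$ is feasible for $R_0(P+M\rho,D+M\rho)$. Also, $\|X-\tilde X\|^2\le T\rho$.

Restrict the output to the $n$-dimensional range of $H$. Split the noise into independent parts $Z_1$ and $Z_2$, with entry variances $1-\alpha$ and $\alpha=\sqrt{\gamma_1\rho}\le1/2$. The output is the sum of $H\tilde X+Z_1$ and $H(X-\tilde X)+Z_2$. Therefore

$$\begin{aligned}
I(X;Y_{\rm c})&\le I(\tilde X;H\tilde X+Z_1)+I\big(X-\tilde X;H(X-\tilde X)+Z_2\big)\\
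&\le I(\tilde X;H\tilde X+Z_{\rm c})-nT\ln(1-\alpha)+nT\gamma_1\rho/\alpha\\
&\le I(\tilde X;H\tilde X+Z_{\rm c})+3nT\sqrt{\gamma_1\rho}.
\end{aligned}$$

Dividing by $T$ proves the proposition. ∎
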